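\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfk}{\mathsf{k}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Key Cost of Perfect Privacy for Testing Against Independence Over a Noisy Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing against independence over a noisy channel when each source symbol is privatized separately before it reaches the transmitter. We ask what changes if the detector knows the random key used by the privacy mechanism. Alphabets are finite, the type-I error probability vanishes, and leakage is the mutual information available to the transmitter. We show that the privacy-utility tradeoff then disappears in the limit of long keys: a universal memoryless mechanism with $b$ nats of key per symbol leaks nothing and loses only $O(b^{-2})$ of the non-private type-II error exponent. Our main result is a matching converse. For almost every source with at least three letters and every sufficiently small positive capacity per source symbol, the key entropy needed for leakage $L$ and exponent loss $\delta$ is $\Theta((L+\delta)^{-1/2})$, and additive one-time pads of every size lose a constant. Dependent binary sources with full support behave differently at positive capacities below the source entropy. Their key cost is governed by a number $\omega$ computed from the optimal test channel. Zero leakage with zero loss costs exactly the logarithm of the denominator of $\omega$ if $\omega$ is rational, and is impossible with a finite key otherwise. If $\omega$ is irrational and not a Liouville number, zero leakage with loss $\delta$ costs $\log\log(1/\delta)$ plus an explicit constant plus $o(1)$.
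\end{abstract}

\begin{IEEEkeywords}
Perfect privacy, distributed hypothesis testing, secret key, compression of encrypted data, information bottleneck
\end{IEEEkeywords}

\section{Introduction}

In testing against independence, a detector that holds a sequence $V^k$ must decide whether it is correlated with a remote sequence $U^k$. Ahlswede and Csisz\'ar~\cite{AC} found the best type-II error exponent when $U^k$ is described at rate $R$. It is the function $\theta(R)$ now known as the information bottleneck curve. Rahman and Wagner~\cite{RW} extended the result to testing against conditional independence. Sreekumar and G\"und\"uz~\cite{SG} showed that both answers remain valid over a noisy channel, with $R$ replaced by the capacity available per source symbol.

A second line of work treats the transmitter as a party from whom the data must be protected. In the models of Gilani \emph{et al.}~\cite{Gilani} and of Zhou and Cao~\cite{ZC}, each respondent passes one symbol $U_i$ through a memoryless privacy mechanism, and the transmitter sees only the outputs $Z_i$. Zhou and Cao characterized the resulting privacy-utility tradeoff (PUT) over a noisy channel under the constraint $I(U;Z)\le L$, and proved a strong converse. In their model, perfect privacy forces the exponent to be zero.

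That conclusion relies on the randomness of the mechanism being discarded. Suppose instead that the detector knows it, as when an analyst issues each respondent a key in advance and an untrusted aggregator collects the replies. \emph{Is there still a tradeoff, and how much key does it take to remove it?} A one-time pad gives perfect privacy, but it does not settle the question. Each respondent holds a single symbol, so block compression falls to the transmitter. The transmitter must therefore perform optimal lossy compression of data about which it knows nothing.

The closest earlier results concern compression of encrypted data. Johnson \emph{et al.}~\cite{Johnson} proposed to treat the key of an additive cipher as side information at the decoder. They showed that this costs no compression rate in the lossless and quadratic Gaussian cases. Kang and Liu~\cite{KL1,KL2} pointed out that the modulo-sum cipher is in general suboptimal for lossy compression, and reached the rate-distortion function by secretly permuting a long source block. Such a cipher is not available to respondents who act separately. To our knowledge, it was not known whether a perfectly secret symbol-by-symbol cipher can approach the unencrypted optimum for every source, or how long its key would have to be.

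Our contributions are as follows. First, we construct a memoryless mechanism that leaks nothing to the transmitter and comes within $O(b^{-2})$ of $\theta(R)$ with $b$ nats of key per symbol. It depends only on $b$ and the alphabet size. Second, we prove that no memoryless mechanism improves on this order, for almost every source on three or more letters and all sufficiently small $R>0$. In the same regime, no additive pad over a finite abelian group approaches $\theta(R)$. Third, for dependent binary sources with full support and $0<R<H(U)$, we find the exact key cost of zero leakage and zero loss. When that cost is infinite, we find the cost of zero leakage and loss $\delta$ up to $o(1)$, under a mild Diophantine condition.

Our construction combines the side information idea of~\cite{Johnson} and the shuffling idea of~\cite{KL1} with dummy records, as in Rivest's chaffing~\cite{Rivest}. The idea of absorbing one symbol into a large reservoir with almost no trace is borrowed from entanglement embezzlement~\cite{vDH,LTW}, and the sinusoidal weights are familiar from optimal quantum clocks~\cite{BDM}. Our converses start from the convex envelope description of $\theta$ due to Witsenhausen and Wyner~\cite{WW}.

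Section~\ref{sec:pf} gives the model, Section~\ref{sec:main} states the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:conc} lists what remains open. Three supporting lemmas are proved in the Appendix.

\section{Problem Formulation}
\label{sec:pf}

\subsection*{Notation}
All alphabets are finite and logarithms are natural. We write $h^2(P,Q):=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and recall that $h^2(P,Q)\le D(P\|Q)$. Products, quotients, powers and logarithms of vectors are taken entrywise, $\mathbf 1$ is the all-ones vector, $e_u$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean norm. The distance from a real number $x$ to the nearest integer is $\langle x\rangle$. Unless stated otherwise, the positive constants $c,c',c_0,c_1$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the source and the rate. They never depend on the mechanism.

\subsection{Problem Setting}
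Fix a distribution $P_{UV}$ on $\calU\times\calV$ with positive marginals, and let $d:=|\calU|\ge2$. The pairs $(U_i,V_i)$, $1\le i\le k$, are i.i.d. with law $P_{UV}$ under hypothesis $\mathrm H_1$ and with law $P_UP_V$ under $\mathrm H_2$. The transmitter may use a discrete memoryless channel $P_{Y|X}$ a number $n\le\tau k$ of times. With $C(P_{Y|X})$ denoting its capacity, we call
\begin{align}
R:=\tau C(P_{Y|X})
\end{align}
the rate.

\begin{definition}
A keyed memoryless mechanism is a pair $\sfM=(P_K,P_{Z|UK})$ with arbitrary finite alphabets $\calK$ and $\calZ$. The keys $K_1,\dots,K_k$ are i.i.d. with law $P_K$ and independent of the sources. Respondent $i$ reports $Z_i\sim P_{Z|UK}(\cdot|U_i,K_i)$. A protocol for $\sfM$ consists of
\begin{enumerate}
\item an encoder $\calZ^k\to\mathcal X^n$, which may be randomized and has no access to the keys;
\item a decoder $\mathcal Y^n\times\calV^k\times\calK^k\to\{\mathrm H_1,\mathrm H_2\}$.
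\end{enumerate}
\end{definition}

The mechanism may use private randomness in addition to the key. A constant key gives the model of~\cite{ZC}. The leakage to the transmitter is $I(U^k;Z^k)/k=I(U;Z)$, and \emph{perfect privacy} means $I(U;Z)=0$.

\subsection{Definition of the Key Cost}
Let $\beta_k(\sfM,\varepsilon)$ be the least probability of deciding $\mathrm H_1$ under $\mathrm H_2$, over protocols that decide $\mathrm H_2$ under $\mathrm H_1$ with probability at most $\varepsilon$. The utility of $\sfM$ is
\begin{align}
E(\sfM):=\lim_{\varepsilon\to0}\liminf_{k\to\infty}-\frac1k\log\beta_k(\sfM,\varepsilon).
\end{align}
Since $K$ is independent of $V$, the detector tests $P_{ZVK}$ against $P_{ZK}P_{V|K}$. This is testing against conditional independence over a discrete memoryless channel. The theorem of Sreekumar and G\"und\"uz~\cite[Section IV]{SG} states that its optimal exponent, for vanishing type-I error probability, is
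\begin{align}
E(\sfM)=\max\big\{I(V;W|K):~W-Z-(U,V,K),~I(Z;W|K)\le R\big\},\label{eq:E}
\end{align}
where $W$ has a finite alphabet. Here and below, information quantities are computed under $\mathrm H_1$. With no mechanism, the exponent is
\begin{align}
\theta(R):=\max\big\{I(V;S):~V-U-S,~I(U;S)\le R\big\}.\label{eq:theta}
\end{align}
The function $\theta$ is concave and nondecreasing, and $0\le\theta(R)\le R$. In particular it is $1$-Lipschitz. Taking $S=(K,W)$ in \eqref{eq:theta} shows that $E(\sfM)\le\theta(R)$.

For $L,\delta\ge0$, we define the \emph{key cost}
\begin{align}
\kappa(L,\delta):=\inf\big\{H(K):~\sfM\text{ satisfies }I(U;Z)\le L\text{ and }E(\sfM)\ge\theta(R)-\delta\big\},
\end{align}
with $\inf\emptyset=\infty$.

\section{Main Results}
\label{sec:main}

\subsection{Achievability}

\begin{theorem}
\label{thm:ach}
For every integer $N\ge2$, there are mechanisms $\sfM_N$ and $\sfM_N'$, depending only on $d$ and $N$, with $\log|\calK|\le2dN\log(2d+2)$ and the following properties for every source and channel:
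\begin{align}
\sfM_N:&\quad I(U;Z)=0,&E(\sfM_N)&\ge\theta(R)-\frac{\pi^2H(U)}{2N^2};\label{eq:ach1}\\
\sfM_N':&\quad I(U;Z)\le\frac{2\pi^2H(U)}{N^2},&E(\sfM_N')&=\theta(R).\label{eq:ach2}
\end{align}
Hence $\kappa(L,\delta)=O((L+\delta)^{-1/2})$ for $0<L+\delta\le1$.
\end{theorem}

Two consequences are worth recording. First, $\sfM_N$ is a cipher, in that $U$ is a function of $(Z,K)$. For \emph{every} test channel $P_{S|U}$, the proof gives a channel $P_{W|Z}$ such that $S$ can be read off from $(W,K)$ and $I(Z;W|K)\le I(U;S)+\pi^2H(U)/(2N^2)$. By Wyner-Ziv coding~\cite{WZ}, a compressor without the key can therefore come within $\pi^2H(U)/(2N^2)$ of the rate-distortion function, for every i.i.d. source on $\calU$ and every bounded distortion measure. Unlike the ciphers of~\cite{KL1,KL2}, this one acts on single symbols, at the price of a longer key.

Second, the guarantee of~\cite{ZC} can be kept against a coalition of the transmitter and the detector. Apply a keyless mechanism $P_{Z'|U}$ with $I(U;Z')\le L$, and then apply $\sfM_N$ to $Z'$. The coalition learns $I(U;Z,K)\le L$ and the transmitter alone learns nothing. The exponent is within $\pi^2H(Z')/(2N^2)$ of the exponent of $P_{Z'|U}$.

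\subsection{Converse and Discussions}

\subsubsection{Preliminaries}
Let $G$ be the stochastic matrix $P_{V|U}$. A \emph{certificate} at rate $R>0$ is a nonnegative function on the probability simplex of $\calU$ of the form
\begin{align}
\Phi(q)=\lambda D(q\|P_U)-D(qG\|P_V)+A(q),
\end{align}
where $\lambda\ge0$, $A$ is affine and $A(P_U)=\theta(R)-\lambda R$.

Certificates exist. Indeed, let $\lambda\in[0,\theta(R)/R]$ be a supergradient of $\theta$ at $R$. Then $\min_S\{\lambda I(U;S)-I(V;S)\}=\lambda R-\theta(R)$. This minimum is the value at $P_U$ of the convex envelope of $\lambda D(q\|P_U)-D(qG\|P_V)$, and we take $-A$ to be a supporting affine function of the envelope at $P_U$.

For any certificate and any Markov chain $V-U-S$,
\begin{align}
\bbE\big[\Phi(P_{U|S}(\cdot|S))\big]=\theta(R)-I(V;S)-\lambda\big(R-I(U;S)\big).\label{eq:dual}
\end{align}
Thus the posteriors of any optimal $S$ in \eqref{eq:theta} are zeros of $\Phi$, and $I(U;S)=R$ if $\lambda>0$.

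\begin{definition}
The rate $R>0$ is \emph{regular with $r$ outputs} if some certificate with $\lambda>0$ has exactly $r$ zeros $q_1,\dots,q_r$, these are strictly positive and linearly independent, and the Hessian of $\Phi$ along the simplex is positive definite at each of them.
\end{definition}

At a regular rate there are unique weights $p_j$ with $P_U=\sum_jp_jq_j$. Put $\ell_j:=q_j/P_U$. After outputs with equal posteriors are merged, every optimal test channel equals $T(j|u):=p_j\ell_j(u)$. Define the vector
\begin{align}
\Delta:=\sum_{j=1}^rp_j\,\ell_j\log\ell_j,\qquad\text{that is,}\qquad\Delta(u)=D(T(\cdot|u)\|p).
\end{align}
It records how much of the rate each source letter consumes.

\begin{definition}
A regular rate is \emph{unbalanced} if $\Delta\notin\mathrm{span}\{\ell_1,\dots,\ell_r\}$.
\end{definition}

A regular rate with two outputs is unbalanced whenever $T(1|u)$ takes at least three values. In that case the span consists of the affine functions of $T(1|u)$, while $\Delta(u)$ is a strictly convex function of $T(1|u)$. This is the typical situation for a very noisy channel.

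\begin{lemma}
\label{lem:generic}
Let $d\ge3$ and $|\calV|\ge2$. For Lebesgue-almost every $P_{UV}$ there is $R_0>0$ such that every $R\in(0,R_0)$ is regular with two outputs and the $d$ numbers $T(1|u)$ are distinct.
\end{lemma}

Lemma~\ref{lem:generic} is proved in Appendix~\ref{app:generic}.

\subsubsection{Main Result}

\begin{theorem}
\label{thm:conv}
If $R$ is regular and unbalanced, then $\kappa(0,0)=\infty$, and for all $L,\delta\ge0$ with $L+\delta>0$,
\begin{align}
\kappa(L,\delta)\ge\frac{c}{\sqrt{L+\delta}}-c'.\label{eq:conv}
\end{align}
Consequently, if $d\ge3$ and $|\calV|\ge2$, then for almost every $P_{UV}$ there is $R_0>0$ such that, for each $R\in(0,R_0)$,
\begin{align}
\kappa(L,\delta)=\Theta\big((L+\delta)^{-1/2}\big)\quad\text{as }L+\delta\to0.\label{eq:order}
\end{align}
\end{theorem}

The bound covers output alphabets of every size and mechanisms with private randomness. It concerns the entropy of the key, so it cannot be avoided by using a long key only occasionally. The divergence in \eqref{eq:order} is caused by memorylessness. A mechanism that sees all of $U^k$ can compress first and then pad the index, using about $R$ nats of key per symbol.

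The source of the bound can be described informally. Privacy makes the law of the information density between $Z$ and $W$ nearly the same for all values of $U$. Optimality forces this density to contain a term whose mean is $\Delta(U)$. At an unbalanced rate, the two requirements are compatible only if the density is spread over a long range, and that range is limited by the key entropy.

The next result shows that additive pads cannot replace the mechanism of Theorem~\ref{thm:ach}.

\begin{proposition}
\label{prop:add}
Suppose that $R$ is regular with two outputs and that $T(1|u)$ takes at least three values. There is $\delta_0>0$ such that $E(\sfM)\le\theta(R)-\delta_0$ for every mechanism $Z=K+\varphi(U)$, where $K$ is uniform on a finite abelian group and $\varphi$ is any map from $\calU$ to that group.
\end{proposition}

\subsection{The Key Cost of Binary Sources}
In this subsection, $\calU=\{0,1\}$, $P_{UV}$ is strictly positive, $U$ and $V$ are dependent, and $0<R<H(U)$.

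\begin{lemma}
\label{lem:binary}
Under these assumptions, $R$ is regular with two outputs.
\end{lemma}

That two outputs suffice is due to Tang and Chen~\cite{TC}. Appendix~\ref{app:binary} repeats their curvature argument in order to obtain the Hessian condition. Label the outputs so that
\begin{align}
\frac{T(1|1)}{T(1|0)}=e^{\alpha},\qquad\frac{T(2|1)}{T(2|0)}=e^{-\beta},\qquad\alpha,\beta\in(0,\infty),
\end{align}
and let
\begin{align}
\omega:=\frac{\alpha}{\alpha+\beta},\qquad\gamma:=\frac{\alpha\beta}{\alpha+\beta}.
\end{align}
We call $\omega$ \emph{Diophantine} if there are $a,c>0$ with $\langle m\omega\rangle\ge cm^{-a}$ for all integers $m\ge1$. Equivalently, $\omega$ is irrational and not a Liouville number. Almost every real number is Diophantine.

\begin{theorem}
\label{thm:bin}
Under the assumptions of this subsection, the following claims hold.
\begin{enumerate}
\item If $\omega$ is rational with denominator $N_0$ in lowest terms, then $\kappa(0,0)=\log N_0$. If $\omega$ is irrational, then $\kappa(0,0)=\infty$.
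\item If $\omega$ is Diophantine, then as $\delta\to0$,
\begin{align}
\kappa(0,\delta)=\log\log\frac1\delta+\log\Big(\frac1\alpha+\frac1\beta\Big)+o(1).\label{eq:bin}
\end{align}
\end{enumerate}
In both claims, the upper bound is attained by $Z=K+U\bmod N$ with a uniform key and a suitable modulus $N$.
\end{theorem}

\subsection{Illustration of the Key Cost via a Numerical Example}
Let $V$ be the output of a binary symmetric channel with input $U$ and crossover probability in $(0,1/2)$. By Mrs.~Gerber's lemma~\cite{MGL}, the optimal posteriors assign probabilities $1-a$ and $a$ to $U=1$, where $a<1/2$ has binary entropy $H(U)-R$. Therefore
\begin{align}
\omega=\frac12+\frac{\log(P_U(0)/P_U(1))}{2\log((1-a)/a)}.
\end{align}
For a uniform source, $\omega=1/2$ and the usual one-time pad is optimal at every rate. For $P_U(1)=1/3$, Theorem~\ref{thm:bin} gives the following values.
\begin{center}
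\begin{tabular}{c|c|c|c}
$a$ & $R$ (nats) & $\omega$ & $\kappa(0,0)$\\ \hline
$1/9$ & $0.288$ & $2/3$ & $\log3$\\
$1/5$ & $0.136$ & $3/4$ & $\log4$\\
$1/4$ & $0.074$ & $\log6/\log9$ & $\infty$
\end{tabular}
\end{center}
For any biased source in this family, $\omega$ is a smooth function of $R$ with nonvanishing derivative. Hence $\kappa(0,0)$ is finite precisely on a countable dense subset of $(0,H(U))$, while \eqref{eq:bin} holds for almost every rate in that interval.

\section{Proofs of the Main Results}
\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:ach}}
Ordentlich and Polyanskiy~\cite[Eq.~(2)]{OP} proved that the strong data processing constant of a channel is at most the largest value of $h^2$ between two of its rows. We use the consequence that, for any channel $P_{B|U}$,
\begin{align}
I(U;B)\le H(U)\max_{u,u'}h^2(P_{B|U=u},P_{B|U=u'}).\label{eq:OP}
\end{align}

\subsubsection{The mechanism}
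A \emph{table} has $2dN$ cells. Each cell is either empty or holds a letter of $\calU$ marked \emph{old} or \emph{new}. For a vector of counters $t\in\{0,\dots,N-1\}^{\calU}$, let $\calT_t$ be the set of tables with exactly $N$ old and $t_a$ new copies of each letter $a$. Every such table has an empty cell.

Fix a distribution $\nu$ on $\{0,\dots,N-1\}$. To generate the key, draw the counters $t_a$ independently from $\nu$, a table $\sfA$ uniformly from $\calT_t$, and a cell $J$ uniformly among the empty cells of $\sfA$. The key is $K=(\sfA,J)$. It is a word of length $2dN$ over $2d+2$ symbols, which gives the stated bound on $\log|\calK|$.

On input $u$, the respondent writes a new copy of $u$ in cell $J$. If there are now $N$ new copies of $u$, the respondent empties the cells holding old copies of $u$ and marks the new copies of $u$ as old. The resulting table is $Z$. It belongs to $\calT_{t+e_u}$, with counters added modulo $N$. Given $K$, the variables $U$ and $Z$ determine each other, so $I(Z;W|K)=I(U;W|K)$ for any $W$.

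Given $t$, the law of the key is invariant under permutations of the cells, and the respondent's operation commutes with these permutations. Each set $\calT_{t'}$ is a single orbit. Hence, given $t$ and $U=u$, the table $Z$ is uniform on $\calT_{t+e_u}$, and
\begin{align}
I(U;Z)=I(U;\,t+e_U\bmod N).\label{eq:leak}
\end{align}

\subsubsection{Zero leakage}
For $\sfM_N$, let $\nu$ be uniform. Then \eqref{eq:leak} is zero.

Let $P_{S|U}$ be any test channel, and put $\chi(i):=\cos^2(\pi i/(2N))$, so that $\chi(0)=1$ and $\chi(N)=0$. We generate $W$ from a table $Z\in\calT_{t'}$ as follows. All cells marked new are \emph{read}. Independently for each letter $a$, with probability $\chi(t'_a)$ all old copies of $a$ are read, and otherwise none of them is. A read cell holding $a$ is replaced by an independent sample from $P_{S|U}(\cdot|a)$. Every other cell is replaced by a special symbol $*$. The resulting word is $W$.

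Condition on $K=(\sfA,J)$ and $U=u$. The cells fall into four groups.
\begin{itemize}
\item Cell $J$ is always read, because in $Z$ it is either new, or old with counter zero. Thus $W_J\sim P_{S|U}(\cdot|u)$.
\item The cells that are new in $\sfA$ are always read, for the same reason. The law of their outputs does not depend on $u$.
\item The cells that hold old copies of $a$ in $\sfA$ are read, all together, with probability $\chi(t_a+1\{a=u\})$. This includes the case in which they have been emptied, since $\chi(N)=0$. Let $B_a$ indicate that they are read. Given $B_a$, the law of their outputs does not depend on $u$.
\item The remaining cells give $*$.
\end{itemize}
With $B:=(B_a)_{a\in\calU}$, it follows that $(W_J,B)$ is a sufficient statistic of $W$ for $U$ given $K$. Moreover, $W_J$ and the $B_a$ are independent given $(U,K)$. Therefore
\begin{align}
I(Z;W|K)\le I(U;S)+I(U;B|K),\qquad I(V;W|K)\ge I(V;S).
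\end{align}
For a fixed key and $u\ne u'$, the two laws of $B$ differ only in coordinates $u$ and $u'$. In each of these coordinates the Bhattacharyya coefficient is
\begin{align}
\sqrt{\chi(i)\chi(i+1)}+\sqrt{(1-\chi(i))(1-\chi(i+1))}=\cos\frac{\pi}{2N}.
\end{align}
The two laws therefore have $h^2=2\sin^2(\pi/(2N))$, and \eqref{eq:OP} gives $I(U;B|K)\le\delta_N:=\pi^2H(U)/(2N^2)$.

If $R>\delta_N$, choose $S$ optimal at rate $R-\delta_N$. Then \eqref{eq:E} gives $E(\sfM_N)\ge\theta(R-\delta_N)\ge\theta(R)-\delta_N$. If $R\le\delta_N$, the same bound holds because $\theta(R)\le R$. This proves \eqref{eq:ach1}.

\subsubsection{Zero loss}
For $\sfM_N'$, let $\nu(i):=\frac2N\sin^2(\pi(i+1)/N)$. Since $\nu(N-1)=0$, no cell is ever emptied. Generate $W$ by reading every occupied cell, with $S$ optimal at rate $R$. Now $W_J$ alone is sufficient for $U$ given $K$. Hence $I(Z;W|K)=I(U;S)\le R$ and $E(\sfM_N')=\theta(R)$.

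The Bhattacharyya coefficient between $\nu$ and its shift by one is
\begin{align}
\frac2N\sum_{i=1}^{N-1}\sin\frac{\pi i}{N}\sin\frac{\pi(i+1)}{N}=\cos\frac\pi N.
\end{align}
For $u\ne u'$, the laws of $t+e_u$ and $t+e_{u'}$ thus have $h^2=2\sin^2(\pi/N)$. Combining \eqref{eq:OP} and \eqref{eq:leak} proves \eqref{eq:ach2}.

The bound on $\kappa$ follows by using $\sfM_N$ when $\delta\ge L$ and $\sfM_N'$ otherwise. \hfill$\square$

\subsection{Structure of Nearly Optimal Schemes}
\label{sec:struct}
The following setup is shared by the three converse proofs. Let $R$ be regular, let $E(\sfM)\ge\theta(R)-\delta$, and let $W$ attain \eqref{eq:E}. For a key value $\sfk$ of positive probability, define $F_{\sfk,u}:=P_{W|KU}(\cdot|\sfk,u)$. Let
\begin{align}
Q:=P_{U|KW}(\cdot|K,W),\qquad\ell:=Q/P_U,
\end{align}
and let $\hat S$ be the index of a zero $q_j$ nearest to $Q$. These are functions of $(K,W)$. Since $K$ is independent of $U$, Bayes' rule gives
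\begin{align}
F_{K,u}(W)=P_{W|K}(W|K)\,\ell(u).\label{eq:bayes}
\end{align}

The Markov chain in \eqref{eq:E} implies $R\ge I(Z;W|K)=I(U;W|K)+I(Z;W|U,K)$. Applying \eqref{eq:dual} to $S=(K,W)$ therefore yields
\begin{align}
\bbE[\Phi(Q)]+\lambda I(Z;W|U,K)\le\delta.
\end{align}
Regularity and compactness give $\Phi(q)\ge c\min_j\|q-q_j\|^2$ on the simplex. Also, $I(Z;W|U,K)=\bbE[D(P_{W|Z}(\cdot|Z)\|F_{K,U})]$. We conclude that
\begin{align}
\bbE\|\ell-\ell_{\hat S}\|^2&=O(\delta),\label{eq:s1}\\
\bbE\big[h^2(P_{W|Z}(\cdot|Z),F_{K,u})\,\big|\,U=u\big]&=O(\delta)\quad\text{for every }u.\label{eq:s2}
\end{align}

\subsection{Proof of Theorem~\ref{thm:conv}}
Assume in addition that $I(U;Z)\le L$, and put $\epsilon:=\sqrt{L+\delta}$. Let $s\in(0,1/2)$ be a parameter, to be chosen later. All constants below are independent of $s$. For a distribution $F$ on the alphabet of $W$, define
\begin{align}
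\phi(F):=\sum_wF(w)^{1-s}P_W(w)^s\in[0,1].
\end{align}
The mean value theorem applied to $x\mapsto x^{2-2s}$, followed by the Cauchy-Schwarz and H\"older inequalities, gives
\begin{align}
|\phi(F)-\phi(F')|\le2h(F,F')\Big(\sum_w\max\{F(w),F'(w)\}^{1-2s}P_W(w)^{2s}\Big)^{1/2}\le2\sqrt2\,h(F,F').\label{eq:lip}
\end{align}
Let $M:=\bbE[\phi(P_{W|Z}(\cdot|Z))]$ and $M_u:=\bbE[\phi(F_{K,u})]$.

\subsubsection{Use of the key constraint}
We have $I(Z;W)\le I(K;W)+I(Z;W|K)\le H(K)+R$. By Jensen's inequality,
\begin{align}
M=\bbE\Big[\Big(\frac{P_W(W)}{P_{W|Z}(W|Z)}\Big)^s\Big]\ge e^{-sI(Z;W)}\ge e^{-s(H(K)+R)}.\label{eq:M}
\end{align}

\subsubsection{Use of the privacy constraint}
Since $K$ is independent of $U$, \eqref{eq:s2} and \eqref{eq:lip} show that $M_u$ is within $O(\sqrt\delta)$ of $\bbE[\phi(P_{W|Z}(\cdot|Z))|U=u]$. By Pinsker's inequality, the latter is within $\sqrt{L/(2P_U(u))}$ of $M$. Thus
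\begin{align}
M_u=M+O(\epsilon)\quad\text{for every }u.\label{eq:Mu1}
\end{align}

\subsubsection{Use of near optimality}
Let $\Lambda:=(P_W(W)/P_{W|K}(W|K))^s$. Since $2s<1$, H\"older's inequality gives $\bbE[\Lambda^2]\le1$. By \eqref{eq:bayes}, $M_u=\bbE[\Lambda\,\ell(u)^{1-s}]$. For $x\ge0$ and $y>0$ we have $|x^{1-s}-y^{1-s}|\le y^{-s}|x-y|$, and every $\ell_j(u)$ is positive. Hence \eqref{eq:s1} and the Cauchy-Schwarz inequality give
\begin{align}
M_u=\sum_jb_j\,\ell_j(u)^{1-s}+O(\epsilon),\qquad b_j:=\bbE\big[\Lambda\,1\{\hat S=j\}\big]\in[0,1].\label{eq:Mu2}
\end{align}

\subsubsection{Combining the estimates}
Equate \eqref{eq:Mu1} and \eqref{eq:Mu2}. Using $\mathbf 1=\sum_jp_j\ell_j$ and $\ell_j^{1-s}=\ell_j-s\,\ell_j\log\ell_j+O(s^2)$, we obtain
\begin{align}
\sum_j(b_j-Mp_j)\,\ell_j=s\sum_jb_j\,\ell_j\log\ell_j+O(\epsilon+s^2).\label{eq:vec}
\end{align}
The $\ell_j$ are linearly independent, so \eqref{eq:vec} first gives $b_j=Mp_j+O(\epsilon+s)$. The right side of \eqref{eq:vec} is then $sM\Delta+O(\epsilon+s^2)$. The left side lies in the span of the $\ell_j$, and $\Delta$ is at positive distance from that span. Hence, for some constant $c_1\ge1$,
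\begin{align}
sM\le c_1(\epsilon+s^2).\label{eq:final}
\end{align}
Choose $s=1/(H(K)+R+2ec_1)$. Then $M\ge1/e$ by \eqref{eq:M}, and $c_1s^2\le s/(2e)$. So \eqref{eq:final} gives $s\le2ec_1\epsilon$. This is impossible if $\epsilon=0$. Otherwise it reads
\begin{align}
H(K)\ge\frac{1}{2ec_1\sqrt{L+\delta}}-R-2ec_1,
\end{align}
which is \eqref{eq:conv}. Together with Theorem~\ref{thm:ach} and Lemma~\ref{lem:generic}, it implies \eqref{eq:order}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:add}}
Both weights $p_j$ are positive because $R>0$. By hypothesis, there are letters $u_1,u_2,u_3$ and $a\in(0,1)$ such that, for $j=1,2$,
\begin{align}
\ell_j(u_2)=a\ell_j(u_1)+(1-a)\ell_j(u_3),\qquad\ell_j(u_1)\ne\ell_j(u_3).\label{eq:three}
\end{align}
Let $\delta:=\theta(R)-E(\sfM)$ and use the setup of Section~\ref{sec:struct}. The law of $(K,W)$ given $U=u_i$ is
\begin{align}
f_i(\sfk,w)=P_{W|Z}(w|\sfk+\varphi(u_i))/|\calK|.
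\end{align}
Thus $f_1=\sigma f_2$ and $f_3=\sigma'f_2$ for two translations $\sigma,\sigma'$ of the first argument. These are commuting isometries for $\|\cdot\|_1$. Let $\Sigma:=a\sigma+(1-a)\sigma'$. The density of $f_i$ with respect to $P_{KW}$ is $\ell(u_i)$, so \eqref{eq:s1} and \eqref{eq:three} give
\begin{align}
\|\Sigma f_2-f_2\|_1=O(\sqrt\delta),\qquad\|(\sigma-\sigma')f_2\|_1\ge c-O(\sqrt\delta).
\end{align}
Since $\Sigma$ is a contraction, $\|\Sigma^mf_2-f_2\|_1=O(m\sqrt\delta)$ for every $m\ge1$.

Let $(b_i)$ be the binomial distribution with parameters $(m,a)$. By commutativity, $(\sigma-\sigma')\Sigma^m=\sum_i(b_{i-1}-b_i)\sigma^i(\sigma')^{m+1-i}$. By unimodality, this operator has norm at most $2\max_ib_i=O(m^{-1/2})$. Hence $c\le O(m\sqrt\delta)+O(m^{-1/2})$. Fixing a sufficiently large $m$ bounds $\delta$ below by a positive constant. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bin}}

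\subsubsection{Achievability}
Let $K$ be uniform on $\mathbb Z_N$, $N\ge2$, and let $Z=K+U\bmod N$. Then $I(U;Z)=0$. Define a distribution $\mu$ on $\mathbb Z_N$ by
\begin{align}
\mu(x)\propto\exp\big(-\min\{\beta x,\alpha(N-x)\}\big),\qquad0\le x\le N.
\end{align}
The values at $0$ and $N$ agree, and the normalizing sum is at least one. Take $P_{W|Z}(w|z)=\mu(z-w)$ and $S:=K-W$. Given $K$ and $U=u$, the probability that $S=x$ is $\mu(x+u)$. Hence $(U,V,S)$ is independent of $K$, and
\begin{align}
I(Z;W|K)=I(U;S),\qquad I(V;W|K)=I(V;S).
\end{align}
For $0\le x<N$, the likelihood ratio $\mu(x+1)/\mu(x)$ equals $e^{-\beta}$ if $x+1\le N\omega$, and equals $e^\alpha$ if $x\ge N\omega$. The corresponding posteriors are $q_2$ and $q_1$.

If $N\omega$ is an integer, no other posterior occurs. The weights of $q_1,q_2$ must then be $p_1,p_2$, so $S$ is optimal. For rational $\omega$, this gives $\kappa(0,0)\le\log N_0$.

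Otherwise the only exception is $x=\lfloor N\omega\rfloor$, which has probability $O(e^{-\gamma N})$ because $\beta\omega=\gamma$. The posteriors average to $P_U$, so the weight of $q_j$ is $p_j+O(e^{-\gamma N})$. It follows that $I(U;S)=R+O(e^{-\gamma N})$ and $I(V;S)=\theta(R)+O(e^{-\gamma N})$. If $I(U;S)>R$, erase $W$ independently with probability $1-R/I(U;S)$, which multiplies both informations by $R/I(U;S)$. The loss is $O(e^{-\gamma N})$ and $H(K)=\log N$. This gives the upper bound in \eqref{eq:bin}.

\subsubsection{Converse}
For $x,x'\ge0$, define
\begin{align}
\psi(x,x'):=\min_{g\in\{e^\alpha,e^{-\beta}\}}\big(\sqrt{x'}-\sqrt{gx}\big)^2.
\end{align}
The next lemma, proved in Appendix~\ref{app:cycle}, bounds the cost of closing a cycle with these two ratios.

\begin{lemma}
\label{lem:cycle}
For every $m\ge1$ and all nonnegative $x_0,\dots,x_m$ with $x_m=x_0$,
\begin{align}
\sum_{i=0}^{m-1}\psi(x_i,x_{i+1})\ge c\,\frac{\langle m\omega\rangle^2}{m^2}\,e^{-\gamma m}\max_ix_i.
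\end{align}
\end{lemma}

Let $I(U;Z)=0$ and $E(\sfM)\ge\theta(R)-\delta$, and use the setup of Section~\ref{sec:struct}. We define a Markov chain $(\tilde K_i)_{i\ge0}$ on key values. From $\tilde K_i$, draw $\tilde Z_i\sim P_{Z|UK}(\cdot|1,\tilde K_i)$, and then draw $\tilde K_{i+1}\sim P_{K|UZ}(\cdot|0,\tilde Z_i)$.

Suppose that $\tilde K_0\sim P_K$. Then $(\tilde K_0,\tilde Z_0)\sim P_{KZ|U=1}$. Perfect privacy gives $P_{Z|U=1}=P_{Z|U=0}$, and so $(\tilde K_1,\tilde Z_0)\sim P_{KZ|U=0}$. In particular, $P_K$ is stationary. Applying \eqref{eq:s2} to both pairs and using the triangle inequality for $h$, we get
\begin{align}
\bbE\big[h^2(F_{\tilde K_0,1},F_{\tilde K_1,0})\big]=O(\delta).\label{eq:b1}
\end{align}
The function $\psi$ is homogeneous of degree one and vanishes at $(\ell_j(0),\ell_j(1))$ for $j=1,2$. Using \eqref{eq:bayes}, the bound $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ and \eqref{eq:s1}, we get
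\begin{align}
\bbE\Big[\sum_w\psi(F_{K,0}(w),F_{K,1}(w))\Big]=\bbE[\psi(\ell(0),\ell(1))]=O(\delta).\label{eq:b2}
\end{align}
Put $\Psi(\sfk,\sfk'):=\sum_w\psi(F_{\sfk,0}(w),F_{\sfk',0}(w))$. Since $\psi(x,x'')\le2\psi(x,x')+2(\sqrt{x''}-\sqrt{x'})^2$, \eqref{eq:b1} and \eqref{eq:b2} imply
\begin{align}
\bbE[\Psi(\tilde K_0,\tilde K_1)]=O(\delta).\label{eq:b3}
\end{align}

Let $\Omega:=e^{H(K)}$ and let $\sfk^*$ be a most likely key, so that $P_K(\sfk^*)\ge1/\Omega$. This state is recurrent because it has positive stationary mass. Write $\bbE_*$ for expectation when the chain starts at $\sfk^*$, and let $\zeta$ be the first return time to $\sfk^*$. The cycle formula for the stationary law of the class of $\sfk^*$ (cf.~\cite[Section 1.7]{Norris}) shows that, for any nonnegative function $f$,
\begin{align}
P_K(\sfk^*)\,\bbE_*\Big[\sum_{i=0}^{\zeta-1}f(\tilde K_i,\tilde K_{i+1})\Big]\le\bbE[f(\tilde K_0,\tilde K_1)].
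\end{align}
Take $f=1$ and then $f=\Psi$. In the second case, apply Lemma~\ref{lem:cycle} to $x_i=F_{\tilde K_i,0}(w)$ for each $w$, and note that $\sum_w\max_iF_{\tilde K_i,0}(w)\ge1$. With \eqref{eq:b3}, we obtain
\begin{align}
\bbE_*[\zeta]\le\Omega,\qquad\bbE_*\Big[\frac{\langle\zeta\omega\rangle^2}{\zeta^2}e^{-\gamma\zeta}\Big]=O(\Omega\delta).\label{eq:b4}
\end{align}

If $\delta=0$, then $\zeta\omega$ is almost surely an integer. This is impossible for irrational $\omega$. For rational $\omega$ it forces $\zeta\ge N_0$, and hence $\Omega\ge N_0$. Claim 1) follows.

If $\omega$ is Diophantine with exponent $a$, Markov's inequality shows that $\zeta\le\Omega+1$ with probability at least $1/(\Omega+1)$. Then \eqref{eq:b4} gives $\delta\ge c(\Omega+1)^{-2a-4}e^{-\gamma\Omega}$. Hence $\Omega\ge(1-o(1))\gamma^{-1}\log(1/\delta)$ as $\delta\to0$, uniformly over mechanisms. Since $\gamma^{-1}=\alpha^{-1}+\beta^{-1}$, Claim 2) follows. \hfill$\square$

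\section{Conclusion}
\label{sec:conc}
When the detector knows the keys of a memoryless mechanism, perfect privacy against the transmitter costs arbitrarily little in the type-II exponent, and the price is paid in key entropy. For almost every source on three or more letters at small positive rates, that price has order $(L+\delta)^{-1/2}$. For the binary sources of Theorem~\ref{thm:bin}, the price of zero leakage is at most $\log\log(1/\delta)+O(1)$, and it depends on the arithmetic of the optimal test channel.

We have not determined the key cost for $d\ge3$ at rates that are irregular or balanced, such as regular rates with $d$ outputs. There, Theorem~\ref{thm:ach} is only an upper bound. The leading constant in \eqref{eq:order} and its dependence on $d$ are also open. Finally, our converses assume a vanishing type-I error probability, and it would be of interest to strengthen them to strong converses along the lines of~\cite{ZC}.

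\appendix

\subsection{Proof of Lemma~\ref{lem:generic}}
\label{app:generic}
The exceptional sets below are Borel. By Fubini's theorem, it suffices to fix a positive $P_U$ and prove the claim for almost every strictly positive stochastic matrix $G$. We write $P_V=P_UG$ and discard the null set of matrices whose rows are all equal. Define
\begin{align}
\eta(q,G):=\frac{D(qG\|P_UG)}{D(q\|P_U)},\qquad\eta(G):=\sup_{q\ne P_U}\eta(q,G)\in(0,1],
\end{align}
and
\begin{align}
\Phi_0(q):=\eta(G)D(q\|P_U)-D(qG\|P_V)\ge0.
\end{align}
The number $\eta(G)$ is the strong data processing constant of the source, which is known to be the slope of $\theta$ at zero~\cite{AGKN}. Put $g_q:=qG/P_V$. Any maximizer $q$ of $\eta(\cdot,G)$ is strictly positive, because $\Phi_0$ has derivative $-\infty$ along any segment entering the interior of the simplex from its boundary. Also, $g_q$ is not constant at a maximizer.

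\subsubsection{The supremum is attained away from $P_U$}
Let $\rho$ be the largest singular value of the operator $f\mapsto\bar f:=\bbE[f(U)|V]$ between the zero-mean subspaces of $L^2(P_U)$ and $L^2(P_V)$. A second-order expansion gives $\limsup_{q\to P_U}\eta(q,G)=\rho^2$. We show that $\eta(G)>\rho^2$ almost everywhere.

Fix $P_V$ as well. The matrices $G$ then correspond affinely to an open set of such operators. Since $d\ge3$, some letter $u$ has $P_U(u)<1/2$, and its centered indicator has nonzero third moment. So the cubic form $\bbE[f^3]$ vanishes only on a null subset of the unit sphere of zero-mean functions. Lebesgue measure on operators is invariant under rotations of the domain. Hence, for almost every operator, $\rho$ is simple and its unit singular function $f$ satisfies $\bbE[f^3]\ne0$.

If such an operator has $\eta(G)=\rho^2$, then for small $t$ of either sign,
\begin{align}
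0\le\Phi_0\big(P_U(1+tf)\big)=-\frac{t^3}{6}\big(\rho^2\bbE[f^3]-\bbE[\bar f^3]\big)+O(t^4).
\end{align}
This forces $\rho^2\bbE[f^3]=\bbE[\bar f^3]$. Multiplying the operator by $\sigma>0$ leaves $f$ unchanged and multiplies the two sides by $\sigma^2$ and $\sigma^3$. The identity therefore holds at no more than one point of each ray, and so on a null set.

Thus, for almost every $G$, the supremum is attained at some $q^*\ne P_U$, and $\Phi_0$ has a positive definite Hessian at $P_U$.

\subsubsection{The maximizer is unique and nondegenerate}
By joint convexity of the divergence, each function $\eta(q,\cdot)$ is convex, and so is $\eta(\cdot)$. Alexandrov's theorem~\cite[Section 6.4]{EG} states that a finite convex function has a second-order Taylor expansion at almost every point. Let $G$ be such a point at which the previous step also applies. Let $\Gamma$ and $\Gamma(q)$ be the gradients of $\eta(\cdot)$ and $\eta(q,\cdot)$ at $G$, in the space of matrices with zero row sums. For all small $\Xi$ in that space and all $q\ne P_U$,
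\begin{align}
\eta(q,G)+\Gamma(q)\cdot\Xi\le\eta(G+\Xi)\le\eta(G)+\Gamma\cdot\Xi+c'\|\Xi\|^2.
\end{align}
Choosing $\Xi$ in the direction of $\Gamma(q)-\Gamma$ gives
\begin{align}
\eta(G)-\eta(q,G)\ge c\min\{1,\|\Gamma(q)-\Gamma\|^2\}.\label{eq:alex}
\end{align}
In particular, $\Gamma(q)=\Gamma$ at every maximizer.

Choose $v,v'$ with $g_{q^*}(v)\ne g_{q^*}(v')$. For each $u$, consider the derivative of $\eta(q,\cdot)$ in the direction that moves mass from $v'$ to $v$ in row $u$. The vector of these $d$ derivatives is a linear function of $\Gamma(q)$, and equals
\begin{align}
\frac{q\log\frac{g_q(v)}{g_q(v')}-(g_q(v)-g_q(v'))P_U}{D(q\|P_U)}=\frac{\log\frac{g_q(v)}{g_q(v')}}{D(q\|P_U)}\,\big(x-m(x)P_U\big),\label{eq:grad}
\end{align}
where
\begin{align}
x:=q-P_U,\qquad m(x):=\int_0^1g_q(v)^zg_q(v')^{1-z}\,\mathrm dz-1.
\end{align}
Let $x^*:=q^*-P_U$. The vector \eqref{eq:grad} is nonzero at $q^*$. The function $t\mapsto m(tx^*)$ vanishes at zero. It is strictly concave, because a weighted geometric mean is strictly concave along any line that misses the origin. Recall also that $\mathbb R^{\calU}$ is the direct sum of the zero-sum vectors and the multiples of $P_U$.

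If $\Gamma(q)=\Gamma(q^*)$, then \eqref{eq:grad} gives $x=tx^*$ and $m(tx^*)=tm(x^*)$ for some $t\ne0$. Strict concavity forces $t=1$. Hence $q^*$ is the only maximizer.

Next, suppose that the differential of $q\mapsto\Gamma(q)$ at $q^*$ annihilates a zero-sum vector $\xi\ne0$. Differentiating \eqref{eq:grad} gives $\xi=tx^*$ and $\nabla m(x^*)\cdot\xi=tm(x^*)$ for some $t\ne0$. Then $\nabla m(x^*)\cdot x^*=m(x^*)-m(0)$, which again contradicts strict concavity. The differential is therefore injective, and \eqref{eq:alex} gives $\Phi_0(q)\ge c\|q-q^*\|^2$ near $q^*$. So $\Phi_0$ has a positive definite Hessian at $q^*$.

\subsubsection{The entries of $q^*/P_U$ are distinct}
Fix $u\ne u'$ and let $\calH:=\{q:q(u)/P_U(u)=q(u')/P_U(u')\}$. Partition the matrices into slices, on each of which the vector $P_U(u)G(\cdot|u)+P_U(u')G(\cdot|u')$ and all the other rows are fixed. A slice is parametrized by $G(\cdot|u)-G(\cdot|u')$. For $q\in\calH\setminus\{P_U\}$, both $g_q$ and $\eta(q,G)$ are constant on a slice.

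Suppose that some $G$ in a slice has a maximizer $q^*\in\calH$. If $G'$ in the same slice also has a maximizer in $\calH$, then $\eta(G')=\eta(G)$, so $q^*$ is a maximizer for $G'$ too. Stationarity at $q^*$ in the direction $e_u-e_{u'}$ gives
\begin{align}
\sum_v\big(G'(v|u)-G'(v|u')\big)\log g_{q^*}(v)=0.
\end{align}
Since $g_{q^*}$ is not constant, this confines $G'$ to a hyperplane of the slice. By Fubini's theorem, almost no $G$ has a maximizer in $\calH$.

\subsubsection{Small positive rates}
Fix $G$ satisfying the conclusions of the three steps. For $R>0$, let $\Phi_R$ be a certificate constructed as in Section~\ref{sec:main}, with parameters $(\lambda_R,A_R)$. Averaging $\Phi_0\ge0$ over posteriors gives $\theta(R)\le\eta(G)R$. Hence $0\le\lambda_R\le\eta(G)$ and $0\le A_R(P_U)\le R$. The affine functions $A_R$ are uniformly bounded below on the simplex and $P_U$ is interior, so they remain bounded as $R\to0$.

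Let $(\lambda,A)$ be a limit point as $R\to0$. The corresponding function $\Phi$ is nonnegative and vanishes at $P_U$. Both divergences vanish there together with their gradients, so $A=0$. Nonnegativity then gives $\lambda\ge\eta(G)$, and thus $\lambda=\eta(G)$. Consequently $\Phi_R\to\Phi_0$ uniformly, and with two derivatives on compact subsets of the interior.

Choose small disjoint balls around $P_U$ and $q^*$ in the interior of the simplex, on which the Hessian of $\Phi_0$ is uniformly positive definite. Take the second ball so small that $q/P_U$ has distinct entries throughout it. For small $R$, we have $\lambda_R>0$, and $\Phi_R$ is positive outside the balls and has a positive definite Hessian inside them. It thus has at most one zero in each ball. An optimal $S$ has $I(U;S)=R>0$, so both zeros exist and have positive weights. Two distinct probability vectors are linearly independent, so $R$ is regular with two outputs. If $q_1$ denotes the zero near $q^*$, the numbers $T(1|u)=p_1q_1(u)/P_U(u)$ are distinct. \hfill$\square$

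\subsection{Proof of Lemma~\ref{lem:binary}}
\label{app:binary}
Take a certificate constructed as in Section~\ref{sec:main}. If $\lambda=0$, then $\theta(R)=I(U;V)$, so an optimal $S$ has $I(U;V|S)=0$. The two rows of $G$ differ, so $S$ then determines $U$. This contradicts $R<H(U)$. Hence $\lambda>0$ and $I(U;S)=R>0$, so $\Phi$ has at least two zeros.

Identify a posterior with the probability $q$ that it assigns to $U=1$. All zeros lie in $(0,1)$, because $\Phi'(0+)=-\infty$ and $\Phi'(1-)=+\infty$. With $a_v:=G(v|0)>0$ and $b_v:=G(v|1)>0$,
\begin{align}
q(1-q)\Phi''(q)=\lambda-\sum_v(b_v-a_v)^2\,\frac{q(1-q)}{(1-q)a_v+qb_v}.
\end{align}
The last fraction has second derivative $-2a_vb_v/((1-q)a_v+qb_v)^3<0$. The right side is therefore strictly convex, and $\Phi''$ has at most two zeros.

Each zero of $\Phi$ is also a zero of $\Phi'$. By Rolle's theorem, $\Phi''$ has two zeros strictly between any two zeros of $\Phi$. Thus $\Phi$ has exactly two zeros, and $\Phi''$ is nonzero, hence positive, at both. The two posteriors are distinct and so linearly independent. \hfill$\square$

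\subsection{Proof of Lemma~\ref{lem:cycle}}
\label{app:cycle}
The claim is trivial if all $x_i$ vanish. Otherwise, by homogeneity and cyclic symmetry, assume that $x_0=x_m=\max_ix_i=1$. Let $y_i:=\sqrt{x_i}$ and $\xi:=\max_i\sqrt{\psi(x_i,x_{i+1})}$. Choose $g_i\in\{e^\alpha,e^{-\beta}\}$ with $|y_{i+1}-\sqrt{g_i}\,y_i|\le\xi$. Then
\begin{align}
y_{i+1}\ge e^{-\beta/2}y_i-\xi,\qquad y_i\ge e^{-\alpha/2}y_{i+1}-\xi.
\end{align}
Iterate the first inequality forward from $y_0$ and the second backward from $y_m$. Since $\min\{\beta i,\alpha(m-i)\}\le\gamma m$, we get
\begin{align}
y_i\ge\max\{e^{-\beta i/2},e^{-\alpha(m-i)/2}\}-O(\xi)\ge e^{-\gamma m/2}-O(\xi).
\end{align}

Let $c_0$ be a sufficiently small constant. If $\xi>c_0e^{-\gamma m/2}$, the claim holds. Otherwise $y_i\ge\frac12e^{-\gamma m/2}$ for every $i$, and
\begin{align}
\Big|\frac{y_{i+1}}{\sqrt{g_i}\,y_i}-1\Big|\le2e^{\beta/2}\,\xi\,e^{\gamma m/2}\le\frac12.
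\end{align}
Taking logarithms and summing around the cycle gives $|\sum_i\log g_i|=O(m\xi e^{\gamma m/2})$. If exactly $j$ of the $g_i$ equal $e^{-\beta}$, then
\begin{align}
\sum_i\log g_i=(m-j)\alpha-j\beta=(\alpha+\beta)(m\omega-j).
\end{align}
Hence $\xi\ge c\langle m\omega\rangle e^{-\gamma m/2}/m$. Squaring proves the lemma. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AC}
R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, pp. 533--542, 1986.

\bibitem{RW}
M.~S. Rahman and A.~B. Wagner, ``On the optimality of binning for distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, pp. 6282--6303, 2012.

\bibitem{SG}
S.~Sreekumar and D.~G\"und\"uz, ``Distributed hypothesis testing over discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020, arXiv:1802.07665.

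\bibitem{Gilani}
A.~Gilani, S.~Belhadj~Amor, S.~Salehkalaibar, and V.~Y.~F. Tan, ``Distributed hypothesis testing with privacy constraints,'' \emph{Entropy}, vol.~21, no.~5, p. 478, 2019.

\bibitem{ZC}
L.~Zhou and D.~Cao, ``Privacy-utility tradeoff for hypothesis testing over a noisy channel,'' arXiv:2006.02869, 2020.

\bibitem{Johnson}
M.~Johnson, P.~Ishwar, V.~Prabhakaran, D.~Schonberg, and K.~Ramchandran, ``On compressing encrypted data,'' \emph{IEEE Trans. Signal Process.}, vol.~52, no.~10, pp. 2992--3006, 2004.

\bibitem{KL1}
W.~Kang and N.~Liu, ``Compressing encrypted data and permutation cipher,'' arXiv:1408.5666, 2014.

\bibitem{KL2}
W.~Kang and N.~Liu, ``Compressing encrypted data: Achieving optimality and strong secrecy via permutations,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.

\bibitem{Rivest}
R.~L. Rivest, ``Chaffing and winnowing: Confidentiality without encryption,'' \emph{CryptoBytes}, vol.~4, no.~1, pp. 12--17, 1998.

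\bibitem{vDH}
W.~van Dam and P.~Hayden, ``Universal entanglement transformations without communication,'' \emph{Phys. Rev. A}, vol.~67, p. 060302, 2003.

\bibitem{LTW}
D.~Leung, B.~Toner, and J.~Watrous, ``Coherent state exchange in multi-prover quantum interactive proof systems,'' \emph{Chicago J. Theoret. Comput. Sci.}, 2013.

\bibitem{BDM}
V.~Bu\v{z}ek, R.~Derka, and S.~Massar, ``Optimal quantum clocks,'' \emph{Phys. Rev. Lett.}, vol.~82, pp. 2207--2210, 1999.

\bibitem{WW}
H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~5, pp. 493--501, 1975.

\bibitem{WZ}
A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, pp. 1--10, 1976.

\bibitem{TC}
D.~Tang and J.~Chen, ``On the cardinality of optimal representations in the binary-source information bottleneck,'' arXiv:2610.06627, 2026.

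\bibitem{MGL}
A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp. 769--772, 1973.

\bibitem{OP}
O.~Ordentlich and Y.~Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~3, 2022, arXiv:2010.01987.

\bibitem{Norris}
J.~R. Norris, \emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem{AGKN}
V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.

\bibitem{EG}
L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\end{thebibliography}
\end{document}
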